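# Exact Conditions for Inferring Causes among Composite Variables in the Presence of Feedback and Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence relations sometimes show that one variable causes another, or that it does not, even when some causes are unmeasured. Spirtes (1991) gave sufficient conditions for both conclusions in acyclic graphs. Both conditions can fail when there is feedback.

Assuming that independence coincides with d-separation, we give necessary and sufficient conditions for directed graphs with cycles and latent variables, with or without childless selection variables. Sufficiency holds in particular for ordinary scalar variables. Necessity is relative to systems in which a measured variable may consist of any finite number of components that influence one another. For these systems we also characterize every graph of direct causes that the independence relations allow.

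The general procedure uses exponentially many tests. When the relations among n variables fit some acyclic graph, polynomial time and fewer than n³ further tests suffice once minimal separating sets are known. In contrast, if selection is excluded and the number of components has any fixed bound, deciding whether a cause is implied is coNP-hard, even for the relations of a given acyclic graph.

## 1. Introduction

Economists, biologists and epidemiologists often have to judge from observational data whether one quantity influences another, in systems that contain feedback and are only partly measured.

For systems without feedback, Spirtes (1991) showed that conditional independence relations can settle such questions in spite of latent variables. His Theorem 2 gives a sufficient condition for A to be a cause of B, and his Theorem 3 gives a sufficient condition for A not to be one. The acyclic theory has since been greatly refined. For linear systems with both feedback and latent variables, however, the published inference rules are sound but incomplete (see Section 8).

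We assume that independence coincides with d-separation, and we allow cycles, latent variables and selection. We also allow a measured variable to be composite, that is, to consist of several components that influence one another. The state of a market, consisting of a price and a quantity, is an example. For this class of systems, Theorem 2 says exactly when the independence relations imply that A causes B, and Theorem 3 says exactly when they imply that it does not.

The conclusions these theorems draw are correct whether or not the variables are composite. Composite variables are needed to show that no further conclusion is warranted. An investigator who knows that every variable is scalar can sometimes infer more, and we do not characterize those additional inferences. Theorem 5 shows that finding all of them is coNP-hard, in a case where our conditions take polynomial time. All proofs are in the Appendix.

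## 2. Directed Graphs with Cycles

Let O be a set of n measured variables. We write E+Z for E ∪ {Z}.

A **causal system** G over O is a finite directed graph, possibly cyclic but without self-loops, whose vertices are partitioned as follows.

1. Each X in O has a nonempty set [X] of **components**. There is a directed path inside [X] from each component to every other.
2. There is a set Sel of **selection vertices**, which have no children.
3. The remaining vertices are **latent**.

For C ⊆ O, [C] is the set of components of members of C. A system is **scalar** if each variable has one component. Every acyclic system is scalar, so without feedback this is the usual definition.

A is a **cause** of B, and B an **effect** of A, if there is a directed path from [A] to [B]. Each variable counts as its own cause. For A ≠ B, A is a **direct cause** of B if some such path has only latent interior vertices. The **direct-cause graph** has an edge A → B for each such pair. We write an(E) for the set of variables that have a directed path to [E] ∪ Sel. It includes E.

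A **walk** may traverse edges in either direction and may repeat them. An interior occurrence of a vertex is a **collider** if both neighboring edges point into it. A walk is **open given C** if all of its colliders, and none of its other interior occurrences, lie in [C] ∪ Sel. For distinct X and Y outside C, we write X ⊥ Y | C if no walk from [X] to [Y] is open given C. This is the standard walk form of d-separation (Koster 2002).

We assume that these are exactly the conditional independence relations of the sampled population. That d-separation implies independence in linear feedback models with independent errors was shown by Spirtes (1995) and Koster (1996). The converse is the faithfulness assumption.

Two systems are **equivalent** if they have the same relations X ⊥ Y | C. We treat two settings together: selection may be **allowed**, or it may be **excluded**, in which case Sel is empty. An **alternative** to G is any equivalent system in the chosen setting, including G itself.

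## 3. Spurious Causal Conclusions

One might hope that the acyclic theorems are safe whenever some acyclic graph fits the data. They are not, even for scalar systems. Consider the two systems in Figure 1, where u is latent.

| G₁ | G₂ |
|---|---|
| X₁, X₂ → Y₁, Y₂, B | X₁, X₂ → Y₁, B |
| Y₁ → Y₂ and A₁ → A₂ | Y₁ ⇄ Y₂ and A₁ ⇄ A₂ |
| Y₁, Y₂ → A₁, A₂ | Y₁, Y₂ → A₁ and A₁, A₂ → Y₂ |
| A₁, A₂ → B | A₂ ← u → B |

**Figure 1**

In both systems the independence relations are exactly these:

- X₁ ⊥ X₂ | ∅;
- Xᵢ ⊥ Aⱼ | C, when C contains Y₁ and Y₂ but not B;
- Yᵢ ⊥ B | C, when C contains X₁, X₂, A₁ and A₂.

Spirtes's Fast Causal Inference (FCI) algorithm finds the collider at Y₁ and goes on to orient Y₁ → A₁ → B. His theorems then say that A₁ causes B and does not cause Y₁. In G₂ both statements are false.

## 4. Collider Sets and Screeners

Two kinds of evidence remain reliable under feedback.

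If X ⊥ Y | C, the **collider set** N(X,Y,C) consists of the variables Z outside C+X+Y for which neither Z ⊥ X | C nor Z ⊥ Y | C holds.

Let S = C+X+Y. Suppose D is minimal under inclusion among the sets disjoint from S for which X ⊥ Y | C ∪ D. Then each member of D is a **screener for S**.

Lemma 1 in the Appendix shows that a collider set contains every effect of each of its members, and that a screener for S belongs to an(S). Our results show that these two facts, together with adjacency, exhaust what the independence relations say about causation among the measured variables.

## 5. Partially Oriented Graphs

X and Y are **adjacent** if X ⊥ Y | C holds for no C. The following algorithm builds a graph π whose edge ends are marked by arrowheads or circles. A path in π is **semi-directed** if none of its edges has an arrowhead at the end nearer the start of the path.

### Feedback Inference Algorithm

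The input consists of the independence relations of G and a set J ⊆ O of target variables.

A.) Join each adjacent pair by an edge in π. For each other pair X, Y, record an inclusion-minimal separating set D(X,Y).

B.) List all collider sets and all screeners.

C.) On the edge between Z and X, put an arrowhead at Z if some listed collider set contains Z but not X. Otherwise put a circle at Z. If selection is allowed, let T be the set of variables in no listed collider set. If it is excluded, let T = ∅.

D.) Let K = J, and repeat the following step until K no longer changes.

> If Z ∉ T is a listed screener for S, and every semi-directed path from Z to a member of S contains a member of K, add Z to K.

Call the final set K(J).

The algorithm takes time 2^{O(n)}, which is polynomial in the length of a table of all the independence relations. The graph π, the set T and the screeners determine all the possible causal structures over O.

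**Theorem 1:** A directed graph R on O is the direct-cause graph of some alternative to G if and only if

1. every edge Z → X of R is an edge of π with no arrowhead at Z, and
2. whenever Z is a screener for S, R has a directed path, possibly of length zero, from Z to S ∪ T.

Most of step B can often be omitted.

### Fast Feedback Inference Algorithm

Proceed as above, but replace step B by the following.

B′.) For each nonadjacent pair X, Y, list the collider set N(X,Y,D(X,Y)), and list the members of D(X,Y) as screeners for {X,Y}.

When an acyclic graph fits the data, step A can be carried out by the adjacency search of FCI, with conditioning sets tried in order of size.

## 6. Identification Theorems

In Theorems 2 and 3, G is any causal system, and π and K(J) come from the Feedback Inference Algorithm. Recall that alternatives may have composite variables.

**Theorem 2:** A is a cause of some member of J in every alternative to G if and only if A is in K(J). Moreover, there is a single alternative in which K(J) is exactly the set of causes of members of J.

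**Theorem 3:** A is a cause of B in no alternative to G if and only if π has no semi-directed path from A to B. If there is such a path, an alternative in which A causes B can be obtained from G with at most one extra component in each variable.

Thus for scalar G the condition in Theorem 3 is already exact when variables may have two components. The alternative we construct for Theorem 2 may have exponentially many.

In Figure 1, the nonempty collider sets are {Y₁,Y₂,A₁,A₂,B} and {B}. No semi-directed path leaves B, so B causes no other variable. Y₁ is a screener for {X₁,A₁} and has no semi-directed path to X₁, so Y₁ causes A₁. These conclusions of FCI survive feedback.

The theorems can also establish that there is feedback. In X → A ⇄ B ← Y, the collider set N(X,Y,∅) is {A,B}. X and Y are separated by {A,B} but not by {A}, so B is a screener for {X,Y,A}. Hence B is in K({A}), and by symmetry A is in K({B}). The fast algorithm misses these two conclusions, but it misses nothing when an acyclic graph fits.

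**Theorem 4:** After step A, the fast algorithm uses fewer than n³ tests and polynomial time. For every G, the causes and non-causes read from its output as in Theorems 2 and 3 are correct. If G is equivalent to an acyclic system, which may have latent and selection vertices, then Theorems 1, 2 and 3 hold in full for its output. In Theorem 1 only the listed screeners are then needed.

If the acyclic system is given, step A also takes polynomial time. Bounding the number of components changes this.

**Theorem 5:** Fix d ≥ 1 and exclude selection. The following problem is coNP-hard: given an acyclic system G with one latent vertex, and variables A and B, decide whether A causes B in every alternative that has at most d components in each variable.

The case d = 1 is that of scalar variables.

## 7. Open Questions

Question 1: Can the alternative in Theorem 2 always be chosen to have size polynomial in the size of G?

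Question 2: Given an acyclic system with latent variables, can the non-causes common to all its scalar alternatives, cyclic or not, be found in polynomial time?

Question 3: Our alternatives reproduce the independence relations of G. Under what conditions can they also reproduce a given distribution?

## 8. Historical Note

Theorems 2 and 3 are modeled on the theorems with the same numbers in Spirtes (1991), from which we take semi-directed paths. For acyclic graphs, Zhang (2008) completed the orientation rules. Zhang (2006) gave a complete condition for non-causes and proposed one for causes, which Roumpelaki et al. (2016) proved sound. Li et al. (2025) give local characterizations. Mooij and Claassen (2020) showed that FCI and Zhang's conditions remain correct under feedback if independence coincides with σ-separation. Section 3 shows that this does not extend to d-separation.

Under d-separation, Richardson's (1996) algorithm treats cycles without latent variables. Strobl's (2019) treats cycles, latent variables and selection, and is sound but incomplete. Claassen and Mooij (2023) describe complete discovery in that setting as an outstanding goal. Hyttinen et al. (2013) handle small problems by a satisfiability search over graphs. These works assume scalar variables, so they may draw conclusions that are not valid for composite ones. Groups of variables are studied under other assumptions by Parviainen and Kaski (2017) and by Wahl, Ninad and Runge (2024).

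Lemma 1 is not new in substance. Inference from minimal separating sets appears in Spirtes, Meek and Richardson (1999) and in Claassen and Heskes (2011). Versions of the test that defines collider sets appear in Richardson's and Strobl's algorithms. What is new here is the closure in step D and the proof that nothing more can be inferred.

The notions of stability and idleness in the Appendix resemble the ordered stabilities of Sadeghi (2017), which concern a different class of graphs; see also Meek and Sadeghi (2026). The maximal alternative in the proof of Theorem 3 is analogous to Frydenberg's (1990) largest chain graph. Splitting a walk at a last collider, as in Section A.3, is a device familiar from work such as Hu and Evans (2020).

# Appendix

## A.1 Open Walks

**Lemma 1:** In any causal system:

(a) Every vertex of a walk is an ancestor of an endpoint or of a collider on the walk.

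(b) Every screener for S is in an(S).

(c) If Z is in N(X,Y,C), then Z is not in an(C+X+Y), and every effect of Z is in N(X,Y,C).

Proof. (a) From an interior non-collider, follow the walk along an outgoing edge until a collider or an endpoint is reached.

(b) Let S = C+X+Y, let D be minimal with X ⊥ Y | C ∪ D, and let D′ = D ∩ an(S). By (a), a walk from [X] to [Y] that is open given C ∪ D′ consists of ancestors of [S] ∪ Sel. It therefore avoids [D∖D′] and is open given C ∪ D. No such walk exists, so D′ = D by minimality.

(c) Take walks, open given C, from [X] to z₁ and from [Y] to z₂, where z₁ and z₂ are in [Z].

Suppose Z is in an(C). Join the two walks by a directed path inside [Z]. The result can fail to be open only at a junction that is a collider. At each such junction, insert a shortest directed path to [C] ∪ Sel followed by its reverse. The walk is now open given C, contrary to X ⊥ Y | C.

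So no directed path from [Z] meets [C] ∪ Sel, and both walks remain open when extended by directed paths from z₁ and z₂. If Z caused X or Y, one extension would contradict X ⊥ Y | C. For any effect of Z, the two extensions then show that it is in N(X,Y,C). Q.E.D.

For E ⊆ O, let U(E) be the undirected graph on E in which X and Y are **joined** unless X ⊥ Y | E∖{X,Y}. Two systems are equivalent exactly when all these graphs agree.

A walk from [X] to [Y], where X ≠ Y, is **tight** if it has no interior vertex in [X] ∪ [Y]. Every walk from [X] to [Y] has a tight subwalk. Hence X and Y are joined in U(E) exactly when some walk between them is open given E. Note also that a walk open given E is open given any subset of E that contains the variables of its measured colliders.

A variable Z ∉ E is **idle for E** if it belongs to no collider set N(X,Y,C) with C+X+Y = E. By Lemma 1(c), every member of an(E)∖E is idle for E.

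A set E is **stable** if U(E) is a subgraph of U(F) for every F ⊇ E.

**Lemma 2:** If Z is idle for E, then X and Y are joined in U(E) if and only if, in U(E+Z), they are joined to each other or both joined to Z.

Proof. Take a walk from [X] to [Y] that is open given E. If it avoids [Z], it is open given E+Z. Otherwise its part up to the first visit to [Z], and its part from the last visit, are open given E+Z.

Conversely, suppose X ⊥ Y | C, where C = E∖{X,Y}. Since Z is idle, we may assume by symmetry that X ⊥ Z | C. If X were joined to Y or Z in U(E+Z), we could take a tight walk showing this and cut it at its first vertex in [Y] ∪ [Z]. The resulting walk would be open given C, a contradiction. Q.E.D.

**Lemma 3:**

(a) If E ⊆ F ⊆ an(E), two members of E are joined in U(E) if and only if U(F) has a path between them with no interior vertex in E.

(b) A set for which there is no screener is stable. In particular, every set an(E) is stable.

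(c) Let E = an(E), and consider a tight walk between members of E that is open given E. If an edge of the walk has a measured tail, that tail is an endpoint. No edge of the walk joins two components of one variable.

Proof. (a) Apply Lemma 2 to the members of F∖E, one at a time.

(b) If X and Y are joined in U(E) but not in U(F), then F∖E contains a nonempty minimal D with X ⊥ Y | (E∖{X,Y}) ∪ D. Its members are screeners for E. A screener for an(E) would lie outside an(E), contrary to Lemma 1(b).

(c) By Lemma 1(a), every measured vertex on the walk is in [E], so the interior ones are colliders. This proves the first statement. An edge inside one variable would therefore have an endpoint as its tail. Its head could be neither interior, by tightness, nor the other endpoint. Q.E.D.

## A.2 Constructing Alternatives

Given a directed graph R on O and a set T ⊆ O, call a set **closed** if it contains T and all R-parents of its members.

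**Lemma 4:** Suppose that in G

(i) for every edge Z → X of R, Z is adjacent to X and is idle for every set containing X but not Z;

(ii) every member of T is idle for every set not containing it;

(iii) every closed set is stable.

Then some system G′ equivalent to G has direct-cause graph R. If T is empty, G′ has no selection vertices.

Proof. Construct G′ as follows.

1. Give each variable X a component x₀. If X is in T, give x₀ a selection child of its own.
2. For each edge Z → X of R, give X a new component x_Z and add the edge z₀ → x_Z.
3. For each closed E and each edge of U(E), fix a tight walk ω in G between its two variables that is open given E. Let X₀, …, Xₘ be the variables of its first endpoint, its measured colliders and its last endpoint, in order. Give each Xₜ a new component pₜ, and give each consecutive pair pₜ₋₁, pₜ a new latent common parent. Call the resulting path the **copy** of ω.
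4. Join every two components of the same variable in both directions.

The latent vertices have no parents, so the direct-cause graph is R. We use primes for notions computed in G′.

We first show that U′(F) = U(F) when F is closed. The copies show that every edge of U(F) is in U′(F). Conversely, take a tight walk in G′ from [X] to [Y] that is open given F, where X and Y are in F. Since an′(F) = F, Lemma 3(c) applies, and the walk uses no edge from step 4.

Apart from those edges, a selection vertex or a vertex x_Z meets just one edge, and that edge has a measured tail. Such a vertex cannot be interior, since its parent would then be both endpoints. So there are two cases.

If the walk is a single edge from step 2, then X and Y are adjacent in G by (i), and so are joined in U(F).

Otherwise the walk lies in the copy of one walk ω, chosen for some closed E. It runs from some pₛ to some pₜ and visits every pᵣ between them, so all the corresponding variables Xᵣ are in F. The corresponding part of ω is thus open given E ∩ F, and X and Y are joined in U(E ∩ F). This intersection is closed, and hence stable. So X and Y are joined in U(F).

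We now show that U′(E) = U(E) for every E, by downward induction on its size. If E is not closed, some Z ∉ E is in T or is an R-parent of a member of E. In G, Z is idle for E by (i) or (ii). In G′, it is idle because it belongs to an′(E). By Lemma 2, the equality U′(E+Z) = U(E+Z) implies U′(E) = U(E). Q.E.D.

**Proof of Theorem 1.** All alternatives have the same π, T and screeners. Let R be the direct-cause graph of one of them. A directed path with latent interior is open given every set, so a direct cause Z of X is adjacent to X. By Lemma 1(c) the edge has no arrowhead at Z. By Lemma 1(b), a screener for S either causes a member of S or has a directed path to Sel. In the latter case it is in T, by Lemma 1(c). So conditions 1 and 2 hold.

Conversely, assume conditions 1 and 2. A collider set N(P,Q,C) is disjoint from C+P+Q, so condition 1 implies (i) of Lemma 4. The definition of T gives (ii). By condition 2, a screener for a closed set would belong to that set, which is impossible. Lemma 3(b) therefore gives (iii), and Lemma 4 supplies the alternative. Q.E.D.

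**Proof of Theorem 2.** Consider any alternative, and suppose step D adds Z as a screener for S. Since Z ∉ T, Lemma 1 shows that Z causes a member of S. The corresponding path in the direct-cause graph is semi-directed in π, so it contains a variable already in K. By induction, every member of K(J) causes a member of J.

For the converse, write K = K(J). Let R contain every Z → X for which π has an edge with no arrowhead at Z, except those with Z ∉ K and X ∈ K. Condition 1 of Theorem 1 holds. To verify condition 2, let Z be a screener for S. There are three cases.

If Z is in T, the path of length zero suffices.

If Z is in neither T nor K, then, because step D has terminated, some semi-directed path from Z to S avoids K. All its edges are in R.

Suppose Z is in K∖T. By Lemma 1 the direct-cause graph of G has a path Z = W₀, …, Wₘ ending in S. Let Wₛ and Wₜ, with s < t, be successive members of K on this path.

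We claim that Wₛ and Wₜ are adjacent. In G there is a directed walk between them whose measured vertices are components of Wₛ, …, Wₜ. If they are not adjacent, D(Wₛ,Wₜ) must block this walk, so it contains some Wᵣ with s < r < t. Then Wᵣ is a screener for {Wₛ,Wₜ}, a subset of K. As an effect of Z ∉ T, it is not in T, by Lemma 1(c). Step D therefore puts Wᵣ in K, a contradiction.

Since Wₛ causes Wₜ, the edge between them has no arrowhead at Wₛ, and Wₛ → Wₜ is in R. These edges lead from Z to the last member of K on the path. The remaining edges of the path have their heads outside K, so they too are in R.

By Theorem 1, R is the direct-cause graph of an alternative. No edge of R enters K from outside, so in this alternative every cause of a member of J is in K. Q.E.D.

**Proof of Theorem 3.** By Theorem 1, a directed path in the direct-cause graph of an alternative is semi-directed in π. Conversely, let R contain all the edges permitted by condition 1. It includes the direct-cause graph of G, so it satisfies condition 2. In the resulting alternative every semi-directed path is causal.

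For the last statement, let A = X₀, …, Xₘ = B be semi-directed, and choose a component xₜ of each Xₜ in G. For t ≥ 1, give Xₜ a new component yₜ, with edges xₜ ⇄ yₜ and xₜ₋₁ → yₜ. In the resulting system G′, A causes B.

Suppose E = an′(E). Every walk of G is a walk of G′, so every edge of U(E) is in U′(E). Conversely, take a tight walk in G′ between members of E that is open given E. By Lemma 3(c), as in the proof of Lemma 4, it either avoids all the yₜ or is a single edge xₜ₋₁ → yₜ. In the second case its variables are adjacent in G. Hence U′(E) = U(E).

If E ≠ an′(E), some Z ∉ E either belongs to an(E) or equals Xₜ₋₁ with Xₜ in E. This Z is idle for E in both systems. Downward induction with Lemma 2 shows that G′ is equivalent to G. Q.E.D.

## A.3 Relations That Fit an Acyclic Graph

In Lemmas 5 to 7 the system is acyclic, and we identify each variable with its one component.

**Lemma 5:** If L is not a subset of an(S), there is a W in L∖an(S) such that any two distinct neighbors of W in U(an(L)) are joined in U(an(L)).

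Proof. Choose W last in a causal order among the members of L∖an(S). Its descendants lie outside an(S) ∪ Sel. So it has no proper descendant in L ∪ Sel, and therefore none in an(L).

Consider a walk from W to another member of an(L) that is open given an(L). If it began with an edge out of W, its first collider or its other endpoint would be such a descendant. So every such walk is into W, and two of them concatenate to a walk open given an(L). Q.E.D.

**Lemma 6:** If E contains D(X,Y) for every nonadjacent pair X, Y in E, then E is stable.

Proof. Take a walk between distinct X and Y in E that is open given E. Let L consist of its endpoints and measured colliders. We show by induction on its length that X and Y are joined in U(an(L)).

If L is not a subset of an({X,Y}), take W from Lemma 5 and split the walk at W. By induction and Lemma 3(b), W is joined to both X and Y in U(an(L)). So X and Y are joined there.

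If L ⊆ an({X,Y}), then X and Y are adjacent. Otherwise D = D(X,Y) lies in E ∩ an({X,Y}), and the walk is open given L ∪ D. Lemma 3(a) would then join X and Y in U(D+X+Y), contrary to the choice of D. This completes the induction.

For any F ⊇ E, X and Y are now joined in U(an(F)) by Lemma 3(b), and hence in U(F) by Lemma 3(a). Q.E.D.

**Lemma 7:** Let I be empty, or consist of one variable adjacent to Z. Suppose that every collider set listed in step B′ that contains Z meets I. Then Z is idle for every E with I ⊆ E and Z ∉ E.

Proof. Let F = an(E). We may assume Z ∉ F. An **approach** from P ∈ F is a walk from P to Z that is open given F. If P is in I, we also allow an empty approach, which has length zero and no colliders.

Suppose distinct P and Q have approaches. Let L consist of I, P, Q and the measured colliders of both approaches, so that an(L) ⊆ F. We claim that P and Q are joined in U(an(L)). The proof is by induction on the total length, and uses Lemma 3(b) to pass from smaller sets an(L′) to an(L).

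Case 1: L is not a subset of an(I+P+Q). Take W from Lemma 5, and suppose it lies on the approach from P. The part before W joins P to W in U(an(L)). The part after W is a shorter approach, so by induction W is joined to Q. Hence P is joined to Q.

Case 2: L ⊆ an({P,Q}). We show that P and Q are adjacent. Otherwise let D = D(P,Q), a subset of an({P,Q}). By Lemma 1(c), N(P,Q,D) misses I, so it does not contain Z. We may assume by symmetry that P ⊥ Z | D.

Then P is not in I, and its approach is an actual walk. A tight subwalk joins P to Z in U(an({P,Q})+Z). By Lemma 3(a), they are joined in U(D+P+Q+Z). Cut a tight walk showing this at its first visit to Q or Z. The result is open given D, contrary to P ⊥ Q | D or P ⊥ Z | D.

Case 3: Neither case holds. Then I = {X}, X ∉ an({P,Q}), and an(L) = an({X,P,Q}). Both approaches have positive length. Replacing either one by the empty approach from X, we find by induction that X is joined to both P and Q in U(an(L)). Lemma 5, applied to {X,P,Q} and {P,Q}, joins P to Q. This proves the claim.

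Now suppose Z is in N(P,Q,C), where C+P+Q = E. Take a walk from P to Z that is open given C. Mark its start and each later non-collider occurrence of a member of F. No marked vertex is in C, and the parts between successive marks are open given F. So U(F) has a path avoiding C from P to the last marked vertex P′, and the rest of the walk is an approach from P′. Obtain Q′ from Q in the same way.

By the claim and Lemma 3(b), P′ and Q′ are equal or joined in U(F). Hence U(F) has a path from P to Q that avoids C. By Lemma 3(a), this contradicts P ⊥ Q | C. Q.E.D.

**Proof of Theorem 4.** Step B′ makes at most 2(n−2) tests for each pair. Step D makes polynomially many reachability computations. The necessity half of Theorem 1, and the correctness of the inferred causes and non-causes, use only Lemma 1. They therefore hold for the shorter lists as well.

Suppose G is equivalent to an acyclic system. Stability and idleness depend only on the independence relations, so Lemmas 6 and 7 apply to G. Let R satisfy conditions 1 and 2 for the shorter lists. Lemma 7 gives (i) of Lemma 4 with I = {X}, and gives (ii) with I empty. By condition 2, a closed set contains D(X,Y) whenever it contains a nonadjacent pair X, Y. So Lemma 6 gives (iii), and Theorem 1 holds.

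The proofs of Theorems 2 and 3 now apply unchanged. The only screeners they introduce are members of sets D(X,Y), which are listed, and the idleness used in Theorem 3 is supplied by Lemma 7. Q.E.D.

If the acyclic system is given, step A can be done as follows. By Lemmas 1(b) and 3(a), a nonadjacent pair X, Y is separated by an({X,Y})∖{X,Y}, and within this set every superset of a separator is a separator. Deleting members for as long as separation persists therefore gives a minimal separator in polynomial time.

## A.4 Bounded Numbers of Components

**Proof of Theorem 5.** The Set Basis problem is NP-complete (Stockmeyer 1975; Garey and Johnson 1979, problem SP7). Given subsets S₁, …, Sᵣ of a finite set M and a positive integer k ≤ r, it asks whether there are k subsets of M such that each Sᵢ is a union of some of them. We may assume that |M| ≥ 2 and that every Sᵢ is nonempty.

The **core** consists of the members of M and k further variables H₁, …, Hₖ, called **hubs**. Let m = d(|M|+k) − k, so m ≥ 2. Let F consist of the core and m pairs Yₜ, Y′ₜ, whose members we call **Y-variables**. The other measured variables are W₀, …, Wᵣ and B. The edges of G are as follows.

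- The core is a complete acyclic graph.
- Every core variable is a parent of every Y-variable, and Yₜ → Y′ₜ.
- Every Y-variable is a parent of W₀.
- For i ≥ 1, the hubs and the members of Sᵢ are parents of Wᵢ.
- A latent u is a parent of every Wᵢ, and every Wᵢ is a parent of B.

We show that a basis exists if and only if H₁ fails to cause B in some alternative with at most d components in each variable.

We will use the following consequence of Lemma 3(c). Suppose there is no selection, latent vertices have no parents, and E = an(E). Divide [E] into groups connected by latent common parents. The variables represented in a group or among its parents form a clique, and U(E) is the union of these cliques.

*From an alternative to a basis.* Let G′ be such an alternative. In G the following separations hold, and each separating set is minimal:

1. any core variable from W₀, by the set of all Y-variables;
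2. any Y-variable from Wᵢ (i ≥ 1), by Sᵢ together with the hubs;
3. Y₁ from Y₂, by the core;
4. H₁ from B, by {W₀, …, Wᵣ}.

The collider set of (1), taken for H₁, contains W₁, …, Wᵣ. The collider sets of (2) contain W₀. Now apply Lemma 1 in G′. No Wᵢ causes H₁, so by (4) every Wᵢ causes B. Hence H₁ causes no Wᵢ. By (2), H₁ causes every Y-variable, so no Y-variable causes W₀. By (1), every Y-variable causes every core variable. By (3), every core variable causes a Y-variable. Thus the members of F all cause one another, and none is a cause or an effect of a variable outside F.

For a vertex f in [F], let Fam(f) consist of the variable containing f and those members of F from which there is a walk, open given F, that ends with an edge into f. Concatenating walks at f shows that Fam(f) is a clique of U(F).

For each t, follow a directed path from [Yₜ] to [H₁] as far as its first measured vertex aₜ outside [Yₜ] ∪ [Y′ₜ]. Then aₜ is in [F], and Fam(aₜ) contains Yₜ or Y′ₜ. Y-variables from different pairs are not joined in U(F). So the aₜ are m distinct components of core variables. The core has at most m+k components. Hence at most k vertices f in [F] have no Y-variable in Fam(f). Call these vertices **free**.

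Let Z be in Sᵢ. Since Z is adjacent to Wᵢ, some tight walk from [Wᵢ] to [Z] is open given F+Wᵢ. Let f be its first vertex in [F]. The part up to f has no collider. It must end with an edge into f, since otherwise a member of F would cause Wᵢ. The vertex f is either the endpoint or a collider, so Z is in Fam(f).

The walks defining Fam(f) avoid [Wᵢ], by Lemma 1(a). Concatenating them with the part up to f shows that every member of Fam(f) is joined to Wᵢ in U(F+Wᵢ). The neighbors of Wᵢ in that graph are the hubs and the members of Sᵢ. So f is free, and Z ∈ Fam(f) ∩ M ⊆ Sᵢ. The sets Fam(f) ∩ M, for free f, therefore form a basis of at most k sets.

*From a basis to an alternative.* Let M₁, …, Mₖ be a basis. In G′, give each core variable d components and each other variable one. Choose a component hⱼ of each hub Hⱼ, and call the remaining core components a₁, …, aₘ. The edges are as follows.

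- The parents of aₜ are Yₜ, Y′ₜ and all other core components.
- The measured parents of hⱼ are all other components of hubs and all components of members of Mⱼ.
- Every core component is a parent of Yₜ, and Yₜ ⇄ Y′ₜ.
- For each t, W₀ and Y′ₜ have a latent common parent of their own. So do Wᵢ and hⱼ whenever i ≥ 1 and Mⱼ ⊆ Sᵢ.
- As before, u is a parent of every Wᵢ, and every Wᵢ is a parent of B.

Some Mⱼ is nonempty, so the members of F all cause one another. None of them causes B.

It remains to show that U′(E) = U(E) for every E. If E misses F, both graphs are complete. Otherwise call Wᵢ **active** if Wᵢ or B is in E. Let Γ be the union of the following cliques:

- for each t, the core with Yₜ and Y′ₜ;
- all the active Wᵢ together with their measured parents in G;
- if B is in E, the set {B, W₀, …, Wᵣ}.

Each Sᵢ is the union of the Mⱼ that it contains, so the description by groups gives U′(an′(E)) = Γ. It also shows that U(an(E)) is Γ with the members of F∖an(E) deleted.

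Delete those members in reverse causal order of G. When one is deleted, its remaining neighbors are its parents in G, which form a clique. The deletions therefore do not change which members of E are connected by paths with no interior vertex in E. By Lemma 3(a), U′(E) = U(E). Q.E.D.
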